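# THE MEMORY NEEDED BY A SELF-ADAPTIVE TRUST REGION ALGORITHM WITH TRUNCATED CG STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how long a trust region radius must remember earlier steps. We consider strictly convex quadratics, exact Hessians, truncated conjugate gradient steps in exact arithmetic, and an initial radius that is not too small. Suppose that the radius is multiplied by $\beta$ after a very short step, and that the forcing term is a constant at most $1/2$. For condition number $\kappa$, halving the objective gap takes $\Theta(\kappa)$, $\Theta(\log^2\kappa)$ or $\Theta(\log\kappa)$ iterations in the worst case, according as $\beta<1$, $\beta=1$ or $\beta>1$. Suppose instead that the radius is obtained by enlarging the longest of the last $h$ steps, and that the forcing term is $\min\{1/2,\|g_k\|^\theta\}$. On normalized problems, the worst-case cost of accuracy $\epsilon$ is polylogarithmic if and only if $(1+\theta)^h\ge2$. Otherwise it is $\epsilon^{1-2/(1+\theta)^h}$ up to a logarithm. The proofs rest on explicit quadratics in $2^{h+1}$ variables, on which one boundary step undoes $h$ consecutive inexact Newton steps.

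*Key words:* Trust region, Self-adaptive radius, Truncated conjugate gradient, Lower bound.

## 1. Introduction

We consider trust region methods for the problem

$$\min_{x\in\Re^n} f(x). \tag{1.1}$$

At an iterate $x_k$ with gradient $g_k$, such a method takes an approximate solution $d_k$ of

$$\min_{d\in\Re^n}\ g_k^Td+\tfrac12d^TB_kd\qquad s.t.\quad\|d\|\le\Delta_k, \tag{1.2}$$

where the norm is Euclidean. It then computes the ratio $\rho_k$ of actual to predicted reduction. When $\rho_k$ is good, the traditional method multiplies $\Delta_k$ by a constant greater than one. The self-adaptive algorithm of Hei [1] sets

$$\Delta_{k+1}=R(\rho_k)\|d_k\|, \tag{1.3}$$

where $R$ is non-decreasing and $R(1)>1$.

Besides varying the rate, formula (1.3) discards the old radius, so that only the last step is remembered. Two ways of improving it suggest themselves. One may keep part of the old radius, or one may replace $\|d_k\|$ by the longest of the last $h$ steps. Our goal is to determine how much these changes can achieve when (1.2) is solved by the truncated conjugate gradient (CG) method [2], [3], a standard choice for large problems.

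The known complexity bounds do not answer this question. Rieussec and Bastin [4] obtain the same $O(\epsilon^{-2})$ bound for step-driven and traditional updates. The convex bounds of Sirotenko [5] concern the traditional update, with steps that attain a fraction of the optimal model reduction. Hsia, Zhu and Lin [6] found in linear classification that an unsuitable radius update can slow a Newton method seriously. We know of no published lower bound in terms of the memory of the radius.

We work with strictly convex quadratics and exact Hessians. Under the normalizations of Assumption 4.1, we prove the following.

- With a constant forcing term, every fixed memory $h$ has complexity $\Theta(\kappa)$, the order of steepest descent. A memory of order $\log\kappa$ is necessary and sufficient for a polylogarithmic bound (Theorem 6.1).
- Keeping a multiple $\beta$ of the old radius gives exactly three possible orders: $\kappa$, $\log^2\kappa$ and $\log\kappa$ (Theorem 6.2).
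- With the forcing term $\min\{1/2,\|g_k\|^\theta\}$, the exact threshold for a polylogarithmic bound is $(1+\theta)^h\ge2$ (Theorem 6.3).

## 2. Retention and Memory

For a quadratic function with its exact Hessian, $\rho_k=1$ at every iteration. Hence only the response of a rule to a perfect ratio matters. We describe this response by inequalities. Within them the radius may be chosen in any way, even with full knowledge of $f$.

**Definition 2.1.** *Let $\tau>1$ and $0\le\beta\le\tau$. A rule has* retention $\beta$ *if*

$$\max\{\beta\Delta_k,\ \tau\|d_k\|\}\le\Delta_{k+1}\le\beta(\Delta_k-\|d_k\|)+\tau\|d_k\|. \tag{2.1}$$

Such a rule multiplies the radius by $\tau$ after a step to the boundary, and by about $\beta$ after a very short step. Rule (1.3) has $\beta=0$ and $\tau=R(1)$. Powell's formula $\max\{\frac12\Delta_k,2\|d_k\|\}$ in [7] has $\beta=\frac12$. The rule $\max\{\Delta_k,\tau\|d_k\|\}$ (see [8]) has $\beta=1$, and the traditional rule has $\beta=\tau$.

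**Definition 2.2.** *Let $1<\tau\le M$, let $h\ge1$ be an integer, and put*

$$W_k=\max\{\|d_k\|,\|d_{k-1}\|,\dots,\|d_{k-h+1}\|\},$$

*where $d_i=0$ for $i<0$. A rule has* memory $h$ *if*

$$\Delta_{k+1}\ge\tau W_k, \tag{2.2}$$

$$\Delta_{k+1}\le\max\Big\{MW_k,\ \max_{i\le k-h}\|d_i\|,\ \Delta_0\Big\}. \tag{2.3}$$

The main example is $\Delta_{k+1}=R(\rho_k)W_k$. Condition (2.3) also allows a rule to remember older steps for ever, provided that it does not enlarge them.

## 3. The Algorithm

From now on $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite, $B_k=A$, and arithmetic is exact. Write $\mathcal K_p(A,g)=\mathrm{span}\{g,Ag,\dots,A^{p-1}g\}$. The $p$-th CG iterate $s_p$ at $x_k$ minimizes $f(x_k+s)$ over $\mathcal K_p(A,g_k)$. Its residual is $r_p=g_k+As_p$, and $s_0=0$.

**Algorithm 3.1.**

*Step 1. Choose $x_0$, $\Delta_0>0$ and a radius rule. Set $k=0$.*

*Step 2. If $g_k=0$, stop. Otherwise take a forcing term $\eta_k\in(0,\frac12]$, and find the least $p\ge1$ such that $\|s_p\|>\Delta_k$ or $\|r_p\|\le\eta_k\|g_k\|$.*

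*Step 3. If $\|s_p\|>\Delta_k$, let $d_k$ be the point of norm $\Delta_k$ on $[s_{p-1},s_p]$ (a* boundary step*). Otherwise let $d_k=s_p$ (an* interior step*).*

*Step 4. Set $x_{k+1}=x_k+d_k$, choose $\Delta_{k+1}$ by the rule, increase $k$ by one and go to Step 2.*

These steps achieve the Cauchy decrease, so they satisfy the model reduction condition of [1].

We use some standard facts about CG. The norms $\|s_p\|$ increase [2], and the norms $\|x_k+s_p\|$ decrease [9]. The residuals are mutually orthogonal, and $s_{p+1}-s_p$ is a negative multiple of $\sum_{i\le p}r_i/\|r_i\|^2$ [9]. The norms of the residuals need not decrease, which is one motive for the conjugate residual variant in [10].

**Lemma 3.2.** *Let $L\ge\|A\|$.*

(i) *We have $\|x_{k+1}\|\le\|x_k\|$. A boundary step requires $\Delta_k<\|x_k\|$.*

(ii) *An interior step has length at least $\|g_k\|/L$, and reduces $f$ by at least $\|g_k\|^2/(2L)$.*

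(iii) *Suppose that $\|\nabla f(x)\|\ge\gamma$ whenever $\|x\|\le\|x_k\|$ and $f(x)\ge f(x_{k+1})$. Then $d_k$ reduces $f$ by at least $\gamma\|d_k\|/2$.*

*Proof.* Part (i) follows from the two monotonicity properties, since the last CG iterate is $-x_k$. The bounds in (ii) hold for $s_1$, and hence for every later $s_p$.

For (iii), consider a segment $[s_p,s_{p+1}]$ that the step uses. Let $\bar r$ be the convex combination of $r_0,\dots,r_p$ with weights proportional to $\|r_i\|^{-2}$. The segment has direction $-\bar r$, and orthogonality gives $r_p^T\bar r=\|\bar r\|^2$. So the initial slope of $f$ on the segment is $-\|\bar r\|$.

The vector $\bar r$ is the gradient at a convex combination of $x_k+s_0,\dots,x_k+s_p$. That point has norm at most $\|x_k\|$ and value at least $f(x_k+s_p)\ge f(x_{k+1})$. Thus $\|\bar r\|\ge\gamma$. Along the segment, $f$ is a quadratic that is stationary at the far end. It therefore falls at an average rate of at least $\gamma/2$ on every initial part. The total length travelled is at least $\|d_k\|$. **Q.E.D.**

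## 4. A Bound on the Number of Iterations

We study two settings. In both, the dimension is unrestricted.

**Assumption 4.1.** *One of the following holds.*

(i) *The forcing term is a constant $\eta\in(0,\frac12]$, the condition number of $A$ is at most $\kappa$, where $\kappa\ge2$, and $\Delta_0\ge\|x_0\|/\kappa>0$.*

(ii) *The forcing term is $\eta_k=\min\{\frac12,\|g_k\|^\theta\}$ with $\theta>0$, and $\|A\|\le1$, $\|x_0\|\le1$, $\Delta_0\ge\epsilon$.*

For a given rule, let $T(\kappa)$ be the worst-case number of iterations needed to reach $f(x_k)\le f(x_0)/2$ under (i). Let $T_\theta(\epsilon)$ be the worst-case number needed to reach $f(x_k)\le\epsilon$ under (ii). Forcing terms of type (ii) are the usual way to obtain superlinear convergence [11].

**Lemma 4.2.** *Let (2.2) hold, $L\ge\|A\|$ and $0<F<f(x_0)$. Suppose that $0<\gamma\le\Gamma$ have the following properties:*

(a) *$\|\nabla f(x)\|\ge\gamma$ whenever $f(x)>F$ and $\|x\|\le\|x_0\|$;*

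(b) *$\|g_k\|\ge\Gamma$ whenever $d_k,\dots,d_{k+h-1}$ are interior steps and $f(x_{k+h})>F$.*

*Put $k_0=\max\{0,\lceil\log_\tau(\gamma/(L\Delta_0))\rceil\}$ and $J=\lceil2\log_\tau(\Gamma/\gamma)\rceil$. Then $f(x_k)\le F$ after at most*

$$k_0+h(J+1)\Big(1+\frac{2L(f(x_0)-F)}{\Gamma^2}\Big) \tag{4.1}$$

*iterations.*

*Proof.* While $f(x_k)>F$, Lemma 3.2(ii) gives $\Delta_{k+1}\ge\tau\min\{\Delta_k,\gamma/L\}$. Hence $\Delta_k\ge\gamma/L$ from iteration $k_0$ until the target is reached. Divide these iterations into blocks of length $h(J+1)$. It suffices to show that a block ending with $f>F$ reduces $f$ by at least $\Gamma^2/(2L)$.

If the block contains $h$ consecutive interior steps, the first of them gives this reduction. Otherwise the block contains at least $J+1$ boundary steps, and the indices of successive ones differ by at most $h$. By (2.2), each is at least $\tau$ times as long as the one before. The last has length at least $\tau^J\gamma/L\ge\Gamma^2/(\gamma L)$, and Lemma 3.2(iii) applies. **Q.E.D.**

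## 5. A Cycle of Any Given Length

The last proof shows that the radius keeps growing unless $h$ interior steps occur in a row. We now make this happen repeatedly.

First we construct a problem of dimension $m$ on which CG, restarted $h-1$ times, still terminates after $m$ inner iterations in total. Then we add one variable. In the enlarged problem, the next CG run passes through the Lanczos vectors in reverse order and recovers the original gradient direction.

The reversal of a Jacobi matrix is classical [12], and it underlies Forsythe's two-cycles of restarted CG [13]. The splitting by residue classes used below is the one behind sieved orthogonal polynomials [14].

Fix $\tau>1$, $h\ge1$ and numbers $\omega_0,\dots,\omega_{h-1}\in(0,\frac12]$. Put

$$\sigma=\max\{\tfrac34,\tau^{-1/2}\},\quad\xi=\sigma^{1/8},\quad N=2^{h-1},\quad n=4N,\quad m=n-1,$$

$$G_j=\frac{\sigma N}{(\omega_j\cdots\omega_{h-1})^2}\qquad(0\le j<h). \tag{5.1}$$

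Note that $0.96<\xi<1$.

**Lemma 5.1.** *There is $\delta>0$, depending only on $\tau$, with the following property. Let $\nu=\delta/G_0$. Then there are a diagonal matrix $H$ with distinct entries in $[\nu,2]$, and vectors $v_0,\dots,v_{h-1},w\in\Re^m$, such that:*

(i) *$v_0$ has no zero entry, $w^Tv_0=1$, $w^TH^pv_0=0$ for $1\le p<m$, and $\sigma\|w\|\le1$.*

(ii) *$\xi\sqrt{G_j}\le\|v_j\|\le\sqrt{G_j}$ for all $j$.*

(iii) *For $j\le h-2$, CG with matrix $H$ and initial residual $v_j$ has residual $v_{j+1}$ after $2^j$ iterations, and $\|v_{j+1}\|\le\omega_j\|v_j\|$. The earlier residuals have norm at least $\|v_j\|/\sqrt2$.*

(iv) *CG with initial residual $v_{h-1}$ terminates after exactly $3N$ iterations. The earlier residuals have norm greater than $\xi^2\sqrt N$.*

(v) *Put $\ell=\|H^{-1}v_{h-1}\|$ and $E=v_0^TH^{-1}v_0$. Then $\frac12\le\nu\ell\le2$, $\|H^{-1}(v_{j+1}-v_j)\|\le\ell$ for $j\le h-2$, and*

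$$\big\|(H^{-1}v_0-Ew,\ -E/\sigma)\big\|<\tau\ell. \tag{5.2}$$

*Proof.* All constants in the $O(\cdot)$ terms of this proof are absolute. Superscripts in parentheses denote components.

*The construction.* Let $\phi_i=i\pi/n$ for $1\le i\le m$. Since $G_0\ge3N^3$, we have $\nu=O(\delta n^{-3})$. For small $\delta$ we can therefore define $\psi\in(0,\phi_1)$ by $\cos\psi=\cos\phi_1+\nu$, and then $\sin\psi/\sin\phi_1=1-O(\delta)$. Set

$$H=\mathrm{diag}(\lambda_i),\qquad\lambda_i=\cos\psi-\cos\phi_i.$$

Thus $\lambda_1=\nu$.

For $0\le l\le h$, let $I_l$ consist of the odd multiples of $2^{h-l}$ in $\{1,\dots,m\}$. These sets partition the indices, $|I_l|=2^l$, and $1\in I_h$. Summing a geometric series gives, for integers $p$,

$$\sum_{i\in I_l}\cos p\phi_i=0\qquad\text{unless }2^{l+1}\text{ divides }p. \tag{5.3}$$

With $a_h=1$ and positive numbers $a_0,\dots,a_{h-1}$ to be chosen, define

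$$v_j^{(i)}=\frac{\sin\psi}{\sin\phi_1}\cdot\frac{a_l\sin(2^j\phi_i)}{\sin(2^j\psi)}\qquad(i\in I_l). \tag{5.4}$$

The vector $v_j$ vanishes exactly on the sets $I_l$ with $l<j$. By (5.3),

$$S_j:=\sum_l\sum_{i\in I_l}a_l^2\sin^2(2^j\phi_i)=2^ja_j^2+\sum_{l>j}2^{l-1}a_l^2.$$

We choose $a_{h-1},\dots,a_0$ in turn so that $S_j=G_j\sin^2(2^j\phi_1)$. For $j=h-1$ this means

$$a_{h-1}^2=\frac{\sigma}{2\omega_{h-1}^2}-1\ge\frac12.$$

For $j\le h-2$ the required ratio is $S_j/S_{j+1}=(2\omega_j\cos2^j\phi_1)^{-2}\ge1$, while $S_j-S_{j+1}=2^j(a_j^2-a_{j+1}^2)$. So the choice is possible, and $a_l^2\ge\frac12$ for all $l$.

Now $\|v_j\|=v_j^{(1)}\sqrt{G_j}$, and (5.4) gives

$$1=v_0^{(1)}\ge v_1^{(1)}\ge\dots\ge v_{h-1}^{(1)}\ge\frac{\sin\psi}{\sin\phi_1}=1-O(\delta). \tag{5.5}$$

This proves (ii) for small $\delta$, and also $\|v_{j+1}\|\le\omega_j\|v_j\|$.

*Proof of (iii).* Let $Z_p=\mathrm{diag}(\cos p\phi_i)$. This is a Chebyshev polynomial in $(\cos\psi)I-H$, and hence a polynomial in $H$ of degree $p$ with constant term $\cos p\psi$. Expand $\sin^2(2^j\phi)\cos p\phi$ in cosines and apply (5.3) for each $l\ge j$. This shows that $v_j^TZ_pv_j=0$ unless $2^{j+1}$ divides $p$. Consequently

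$$Z_pv_j\perp Z_{p'}v_j\qquad\text{unless }p\equiv\pm p'\pmod{2^{j+1}}. \tag{5.6}$$

In particular, the vectors $Z_pv_j$ with $0\le p\le2^j$ are mutually orthogonal. So the $p$-th CG residual is $Z_pv_j/\cos p\psi$. For $p=2^j$ this is $v_{j+1}$. For $0<p<2^j$ we have $\|Z_pv_j\|^2=\frac12v_j^T(I+Z_{2p})v_j=\frac12\|v_j\|^2$.

*Proof of (i) and (v).* For $i\ge2$,

$$\lambda_i\ge2\sin\frac{\phi_i+\phi_1}2\,\sin\frac{\phi_i-\phi_1}2\ge\frac{2(\phi_i^2-\phi_1^2)}{\pi^2}\ge\frac{\phi_i^2}7.$$

Hence $\nu/\lambda_i=O(\delta/n)$. Since $\sum_l2^la_l^2\le2S_0$, we obtain

$$\nu\sum_{i\ge2}\frac{(v_0^{(i)})^2}{\lambda_i}\le14\nu G_0=14\delta,\qquad\nu^2\sum_{i\ge2}\frac{(v_0^{(i)})^2}{\lambda_i^2}=O(\delta^2/n). \tag{5.7}$$

Moreover $|v_j^{(i)}|\le\frac\pi2v_0^{(i)}$, because $|\sin2^j\phi_i|\le2^j\sin\phi_i$ and $\sin2^j\psi\ge\frac2\pi2^j\psi$. Together with (5.5), this yields

$$\nu E=1+O(\delta),\qquad\|\nu H^{-1}v_j-e_1\|=O(\delta)\quad(0\le j<h). \tag{5.8}$$

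Let $\Lambda_i$ be the Lagrange basis polynomials for the nodes $\lambda_i$, and set $w^{(i)}=\Lambda_i(0)/v_0^{(i)}$. Interpolating $\lambda^p$ and evaluating at zero gives the equations in (i).

The numbers $\cos\phi_i$ are the zeros of the Chebyshev polynomial $U_{n-1}$, and $|U_{n-1}'(\cos\phi_i)|=n/\sin^2\phi_i$. Thus $|\Lambda_i(0)|$ is proportional to $\sin^2\phi_i/\lambda_i$, and

$$\Big|\frac{w^{(i)}}{w^{(1)}}\Big|=\frac{\nu v_0^{(i)}}{a_l^2\lambda_i}\le\frac{2\nu v_0^{(i)}}{\lambda_i}\qquad(i\in I_l).$$

From (5.7) and $w^Tv_0=1$ it follows that

$$w^{(1)}=1+O(\delta),\qquad\|w-w^{(1)}e_1\|=O(\delta/\sqrt n). \tag{5.9}$$

By (5.8), $\nu\ell=1+O(\delta)$ and $\nu\|H^{-1}(v_{j+1}-v_j)\|=O(\delta)$. By (5.8) and (5.9), $\nu$ times the left side of (5.2) is $\sigma^{-1}+O(\delta)$. Since $1<\sigma^{-1}<\tau$, parts (i) and (v) hold for small $\delta$.

*Proof of (iv).* The vector $v=v_{h-1}$ has $3N$ nonzero entries, so CG terminates after exactly $3N$ iterations. Let $r$ be the residual after $p<3N$ iterations.

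Group the vectors $Z_{p'}v$, $0\le p'\le p$, by the class of $\pm p'$ modulo $2N$. By (5.6), the groups span mutually orthogonal subspaces of $\mathcal K_{p+1}(H,v)$. All groups except that of $p$ lie in $\mathcal K_p(H,v)$, which is orthogonal to $r$. So $r$ lies in the span of the group of $p$.

Choose $p_0\in\{0,\dots,N\}$ with $p\equiv\pm p_0\pmod{2N}$. For $i\in I_h$, the modulus $|v^{(i)}|$ is independent of $i$, and $\cos(p'+4N)\phi_i=-\cos p'\phi_i$. Hence there are numbers $b,b'$ such that

$$r^{(i)}=v^{(i)}\big[\,b\cos p_0\phi_i+b'\cos(2N-p_0)\phi_i\,\big]\qquad(i\in I_h).$$

If $p_0$ is $0$ or $N$, the bracket has constant modulus on $I_h$. Otherwise (5.3) shows that its squares sum to $N(b^2+b'^2)$, while its value at $i=1$ is $b\cos p_0\phi_1+b'\sin p_0\phi_1$. In both cases $\|r\|\ge\sqrt N|r^{(1)}|$.

Finally, $r=P(H)v_0$ for a polynomial with $P(0)=1$ and $\deg P\le N-1+p<m$. By (i) and (5.9),

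$$1=w^Tr\le(1+O(\delta))\,\|r\|/\sqrt N.$$

This proves (iv) for small $\delta$. **Q.E.D.**

We now add the extra variable. Let $0<\mu\le\nu$, $u=\sigma w$ and $\bar t=\sigma/\mu$. For $x=(y,t)\in\Re^m\times\Re$, define

$$f(x)=\tfrac12(y-tu)^TH(y-tu)+\tfrac12\mu t^2,\qquad x_0=\bar t\,(u,1),\qquad\Delta_0=\tau\ell. \tag{5.10}$$

The map $(y,t)\mapsto(y-tu,t)$ and its inverse have norm at most 2. So the Hessian $A$ has its eigenvalues in $[\mu/4,8]$. We also have

$$\|x_0\|\le\frac{\sqrt2}\mu,\qquad\Delta_0\ge\frac14,\qquad\frac{\bar t}{\ell}\ge\frac{\delta(\omega_0\cdots\omega_{h-1})^2}{2^h\mu}. \tag{5.11}$$

**Lemma 5.2.** *Apply Algorithm 3.1 to (5.10). Suppose that*

$$\Delta_{k+1}\ge\max\{\tau\|d_k\|,W_k\}, \tag{5.12}$$

*and that, for each $j<h$,*

$$\omega_j\le\eta_k\le\xi^{-2}\omega_j\quad\text{whenever}\quad\xi^2\sqrt{G_j}\le\|g_k\|\le\sqrt{G_j}. \tag{5.13}$$

*Write $D_i=\Delta_{i(h+1)}$. If $D_0+\dots+D_{K-1}\le(1-\xi)\bar t$, then the first $K(h+1)$ iterations form $K$ cycles. Each cycle consists of one boundary step followed by $h$ interior steps of length at most $\ell$. Moreover $f(x_{K(h+1)})\ge\xi^2f(x_0)$.*

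*Proof.* Let $e$ be the last coordinate vector, and put $\hat x=x_0+(H^{-1}v_0,0)$ and $\hat g=(v_0,0)$. Direct calculation gives

$$\nabla f(x_0)=\sigma e,\qquad\nabla f(\hat x)=\hat g,\qquad A(s,0)=(Hs,-u^THs).$$

By Lemma 5.1(i), $u^THs=0$ for $s\in\mathcal K_{m-1}(H,v_0)$.

We prove by induction that, for $k=i(h+1)$ and $i\le K$,

$$x_k=qx_0,\qquad1-\frac{D_0+\dots+D_{i-1}}{\bar t}\le q\le1,\qquad D_i\ge\tau q\ell. \tag{5.14}$$

This holds for $i=0$. Assume it for some $i<K$. Then $q\ge\xi$ and $D_i\le(1-\xi)\bar t\le q\bar t/4$.

*The boundary step.* For $p<m$ we have $A^p\hat g=(H^pv_0,0)$, so $\hat g^TA^pe=0$. On the other hand $\hat g^TA^me=-u^TH^mv_0\ne0$, because $Hu\neq0$ and $\mathcal K_m(H,v_0)=\Re^m$. Therefore $e,Ae,\dots,A^me$ are independent, and $\mathcal K_m(A,e)=\hat g^\perp$.

Thus the gradient at $x_k+s_m$ is parallel to $\hat g$, so $x_k+s_m$ is a multiple of $\hat x$. We have $\hat g^Tx_0=\sigma\bar t$ and $\hat g^T\hat x=\sigma\bar t+E$. With $\bar q=\sigma\bar t/(\sigma\bar t+E)$, the condition $\hat g^Ts_m=0$ gives

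$$x_k+s_m=q\bar q\,\hat x,\qquad s_m=q\bar q\,(H^{-1}v_0-Ew,\ -E/\sigma).$$

By (5.2), $\|s_m\|<\tau q\ell\le D_i$. So $s_1,\dots,s_m$ lie inside the trust region.

None of these iterates passes the residual test. Indeed, $(u,1)^T\nabla f(y,t)=\mu t$, and $t\ge\frac34q\bar t$ throughout the trust region. Every gradient there has norm at least $3q\sigma/(4\sqrt2)>\frac12\|g_k\|$.

The final iterate $s_{m+1}=-x_k$ lies outside the region. Hence $d_k$ is a boundary step, and $x_{k+1}$ lies on the segment from $q\bar q\hat x$ to $0$. Comparing last coordinates, we get

$$x_{k+1}=q'\hat x,\qquad\xi\le q-D_i/\bar t\le q'\le q.$$

*The interior steps.* The $h$ runs of CG in Lemma 5.1 contain $(N-1)+3N=m$ inner iterations in total. After $p$ of them, the total displacement lies in $\mathcal K_p(H,v_0)$. For $p<m$, the same displacement from $\hat x$ therefore leaves the last component of the gradient zero. Also $(s,0)^TA(s,0)=s^THs$.

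By induction on $p$, CG for $f$ started at $q'\hat x$ and restarted at the same moments makes the same $m$ moves, multiplied by $q'$. It ends at $q'x_0$. Only the last residual differs: it is $q'\sigma e$ in place of zero.

It remains to check that Algorithm 3.1 restarts at these moments. By (5.12), the radii $\Delta_{k+1},\dots,\Delta_{k+h}$ are at least $D_i>q'\ell$. By Lemma 5.1(v), none of the runs meets the boundary.

Run $j$ starts with gradient norm $q'\|v_j\|$, so (5.13) applies to it. For $j\le h-2$, Lemma 5.1(iii) shows that the residual test first succeeds after $2^j$ iterations. For $j=h-1$, the tolerance lies between $q'\xi^5\sqrt N\ge q'\sigma$ and $q'\xi^2\sqrt N$. By Lemma 5.1(iv), the test first succeeds after $3N$ iterations.

So $x_{k+h+1}=q'x_0$. The last step has length $q'\ell$, and hence $D_{i+1}\ge\tau q'\ell$. This proves (5.14) for $i+1$. The case $i=K$ gives the bound on $f$. **Q.E.D.**

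## 6. The Complexity of Algorithm 3.1

We can now prove the main theorems.

**Theorem 6.1.** *There are $c_1,c_2>0$, depending only on $\tau$ and $M$, such that under Assumption 4.1(i) every rule with memory $h$ satisfies*

$$c_1\,\kappa\Big(\frac{\eta^2}2\Big)^h\le T(\kappa)\le c_2\Big[\ln\kappa+h^2\ln\frac1\eta\,\big(1+\kappa\eta^{2h}\big)\Big]. \tag{6.1}$$

*The upper bound needs only (2.2). The lower bound holds in dimension $2^{h+1}$.*

*Proof.* Apply Lemma 4.2 with

$$L=\|A\|,\qquad F=f(x_0)/2,\qquad\gamma=\sqrt{Lf(x_0)/\kappa},\qquad\Gamma=\gamma\eta^{-h}.$$

Since $\gamma/(L\Delta_0)\le\sqrt\kappa$, formula (4.1) gives the upper bound.

For the lower bound, take $\omega_j=\eta$, $\mu=32/\kappa$ and

$$K=\Big\lfloor\frac{(1-\xi)\bar t}{M\ell}\Big\rfloor. \tag{6.2}$$

By the last inequality in (5.11), it suffices to prove $T(\kappa)\ge K+1$. This is trivial if $K=0$. If $K\ge1$, then $1/(2\nu)\le\ell\le1/(25\mu)$, so $\mu\le\nu$. Problem (5.10) then satisfies Assumption 4.1(i), and (5.12) and (5.13) hold.

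We claim that $D_i\le M\ell$ for $i<K$. This is true for $D_0=\tau\ell$. If it is true for $D_0,\dots,D_{i-1}$, then Lemma 5.2 describes the first $i$ cycles. The last $h$ steps have length at most $\ell$, and all older steps have length at most $M\ell$. So (2.3) gives $D_i\le M\ell$.

Lemma 5.2 now yields $f(x_{K(h+1)})\ge\xi^2f(x_0)>f(x_0)/2$. **Q.E.D.**

For fixed $h$ and $\eta$, the theorem gives $T(\kappa)=\Theta(\kappa)$. Now fix $\eta$ and let $h$ depend on $\kappa$. Any $h\ge\ln\kappa/\ln(1/\eta^2)$ gives $T(\kappa)=O(\ln^2\kappa)$, since (2.2) remains true when $h$ is decreased. Conversely, a polylogarithmic bound requires $h\ge(1-o(1))\ln\kappa/\ln(2/\eta^2)$.

**Theorem 6.2.** *Fix $\eta$, $\tau$ and $\beta$. Under Assumption 4.1(i), every rule with retention $\beta$ satisfies, as $\kappa\to\infty$,*

$$T(\kappa)=\begin{cases}\Theta(\kappa),&\text{if }\beta<1;\\ \Theta(\ln^2\kappa),&\text{if }\beta=1;\\ \Theta(\ln\kappa),&\text{if }\beta>1.\end{cases} \tag{6.3}$$

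*For $\beta\ne1$ the lower bound holds in a dimension independent of $\kappa$. For $\beta=1$ it holds in dimension $O(\kappa^{1/6})$.*

*Proof.* Suppose first that $\beta\le1$. From (2.1) we get $\Delta_{k+1}\ge\tau\beta^j\|d_{k-j}\|$ for all $j\ge0$, where $0^0=1$. Hence (5.12) holds whenever $\tau\beta^{h-1}\ge1$.

We use problem (5.10) with $\omega_j=\eta$ and $\mu=32/\kappa$. In a cycle of Lemma 5.2, the boundary step multiplies the radius by $\tau$. Each interior step changes a radius $\Delta$ to at most $\beta\Delta+\tau\ell$. Therefore

$$D_{i+1}\le\tau\beta^hD_i+h\tau\ell. \tag{6.4}$$

*Case $\beta<1$.* Condition (2.2) holds with $h=1$, so $T(\kappa)=O(\kappa)$. For the lower bound, let $h$ be the least positive integer with $\tau\beta^h<1$, and put $M=h\tau/(1-\tau\beta^h)$. Then (6.4) preserves the bound $D_i\le M\ell$. The induction in Theorem 6.1 applies with (6.4) in place of (2.3), and gives $T(\kappa)=\Omega(\kappa)$.

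*Case $\beta=1$.* Condition (2.2) holds for every $h$. Taking $h=\lceil\ln\kappa/\ln(1/\eta^2)\rceil$ in (6.1) gives the upper bound. For the lower bound, take

$$h=\Big\lfloor\frac{\ln\kappa}{2\ln(2/\eta^2)}\Big\rfloor,\qquad K=\Big\lfloor\frac14\log_\tau\kappa\Big\rfloor.$$

Then $2^h\le\kappa^{1/6}$ and $\nu\ge\delta\kappa^{-1/2}$. For large $\kappa$ we thus have $h\ge1$, $\mu\le\nu$ and $\bar t/\ell\ge\delta\sqrt\kappa/32$.

As long as the cycles continue, (6.4) gives $D_i=O(h\tau^i\ell)$. The sum of these bounds over $i<K$ is $O(h\kappa^{1/4}\ell)=o(\bar t)$. By induction and Lemma 5.2, all $K$ cycles occur. Hence $T(\kappa)>K(h+1)=\Omega(\ln^2\kappa)$.

*Case $\beta>1$.* For $k\ge\log_\beta\kappa$ we have $\Delta_k\ge\|x_0\|$, so all steps are interior. Then $f(x_{k+j})\le\kappa\eta^{2j}f(x_k)$, which gives the upper bound. For the lower bound, take one variable and $\Delta_0=|x_0|/\kappa$, and use $\Delta_{k+1}\le\tau\Delta_k$. **Q.E.D.**

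**Theorem 6.3.** *Fix $h$, $\theta$, $\tau$ and $M$, and put*

$$\alpha=\frac2{(1+\theta)^h}-1.$$

*Under Assumption 4.1(ii), every rule with memory $h$ satisfies the following as $\epsilon\to0$. If $(1+\theta)^h\ge2$, then $T_\theta(\epsilon)=O(\ln^2(1/\epsilon))$. If $(1+\theta)^h<2$, then there are constants $c_3,c_4>0$ such that*

$$c_3\,\epsilon^{-\alpha}\le T_\theta(\epsilon)\le c_4\,\epsilon^{-\alpha}\ln(1/\epsilon). \tag{6.5}$$

*Proof.* In the unit ball $\|\nabla f(x)\|\ge2f(x)$. By Lemma 3.2 and (2.2), the radius therefore stays at least $\epsilon$ while $f(x_k)>\epsilon$.

For each $F=2^i\epsilon<\frac12$ with $i\ge0$, consider the iterations with $F<f(x_k)\le2F$. If there are any, apply Lemma 4.2 from the first of them, with

$$L=1,\qquad\gamma=F,\qquad\Gamma=F^{(1+\theta)^{-h}}.$$

Property (b) holds because an interior step gives $\|g_{k+1}\|\le\|g_k\|^{1+\theta}$. So there are $O((1+F^{-\alpha})\ln(1/\epsilon))$ such iterations. Summing over $i$ proves both upper bounds.

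For the lower bound, let $\alpha>0$, so that $\theta<1$. Put $\mu=256\epsilon$ and

$$\Gamma_h=16\epsilon\xi^2\sqrt{\sigma N},\qquad\Gamma_j=\Gamma_h^{(1+\theta)^{j-h}},\qquad\omega_j=\Gamma_j^\theta=\frac{\Gamma_{j+1}}{\Gamma_j}\quad(0\le j<h).$$

Then $\Gamma_j=16\epsilon\xi^2\sqrt{G_j}$, and $(\omega_0\cdots\omega_{h-1})^2/\mu$ is a constant multiple of $\epsilon^{-\alpha}$. For small $\epsilon$ it follows that $\omega_j\le\frac12$ and $\mu\le\nu$.

Rescale problem (5.10) to have Hessian $A/8$, starting point $\mu x_0/2$ and initial radius $\mu\Delta_0/2$. By (5.11), it satisfies Assumption 4.1(ii). Its initial function value is $4\sigma^2\epsilon>2\epsilon$.

In the variables of (5.10), conditions (2.2) and (2.3) are unchanged, and the forcing term is $\min\{\frac12,(16\epsilon\|g_k\|)^\theta\}$. Since $\theta<1$, it satisfies (5.13). As in Theorem 6.1, the function value is not halved during the $K$ cycles given by (6.2), so it remains above $\epsilon$. By (5.11), $K=\Omega(\epsilon^{-\alpha})$. **Q.E.D.**

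Table 1 evaluates the formulas of Theorem 6.3. A dash means that the complexity is polylogarithmic.

**Table 1.** The exponent $\alpha$ and the least sufficient memory

| $\theta$ | $h=1$ | $h=2$ | $h=3$ | Least $h$ with $(1+\theta)^h\ge2$ |
|---|---|---|---|---|
| 1 | – | – | – | 1 |
| 1/2 | 0.333 | – | – | 2 |
| 1/4 | 0.600 | 0.280 | 0.024 | 4 |
| 1/10 | 0.818 | 0.653 | 0.503 | 8 |

For the common choice $\theta=\frac12$, remembering one more step than (1.3) is enough to remove the polynomial cost on quadratics. With a constant forcing term, neither a fixed memory nor any retention $\beta<1$ is enough.

Two gaps remain. The bounds in (6.1) differ by a factor $2^h$, apart from polynomial factors in $h$ and logarithms, and those in (6.5) differ by one logarithm. All our results are worst-case statements about truncated CG steps. They do not cover the BFGS implementation with a different subproblem solver that was tested in [1].
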